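\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\def\bA{{\boldsymbol A}}\def\bB{{\boldsymbol B}}\def\bD{{\boldsymbol D}}
\def\bF{{\boldsymbol F}}\def\bH{{\boldsymbol H}}\def\bI{{\boldsymbol I}}
\def\bJ{{\boldsymbol J}}\def\bM{{\boldsymbol M}}\def\bN{{\boldsymbol N}}
\def\bS{{\boldsymbol S}}\def\bU{{\boldsymbol U}}\def\bX{{\boldsymbol X}}
\def\ba{{\boldsymbol a}}\def\bu{{\boldsymbol u}}\def\bL{{\boldsymbol\Lambda}}
\def\hS{\hat{\bS}}\def\hG{\hat{\boldsymbol G}}\def\tS{\tilde{\bS}}
\def\rRB{\hat\rho_{\rm RB}}\def\rU{\hat\rho_{\rm U}}\def\rS{\hat\rho_\star}
\def\F{{\rm F}}\def\one{{\bf 1}}

\begin{document}

\title{Uniform Improvement of Rao-Blackwell Shrinkage for Spectral Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

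\begin{abstract}
The Rao-Blackwell (RB) estimator of a spectral or covariance matrix has a simple form, and its mean squared error never exceeds that of the Ledoit-Wolf estimator. When the dimension $p$ exceeds the number of tapers $K$, however, it can shrink far too little, and removing this bias in the obvious way increases the error for some matrices. We correct the RB shrinkage parameter using the largest sample eigenvalue. The resulting closed-form estimator is positive definite and has strictly smaller mean squared error than the RB estimator for every spectral matrix $\bS$ and all $p,K\geq2$. Its error exceeds that of oracle linear shrinkage by at most an absolute constant times $\|\bS\|_2^2/K$, whatever the dimension. It is therefore always within a constant factor of the oracle, whereas the RB estimator can be worse by a factor of order $(p/K)^2$. We also show that dominance can be retained while matching any other estimator, such as nonlinear shrinkage, to first order. Real-valued Gaussian data are covered by the same proofs.
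\end{abstract}

\begin{IEEEkeywords}
Inadmissibility, oracle inequality, random matrix theory, Rao-Blackwell estimators, shrinkage, spectral matrix.
\end{IEEEkeywords}

\section{Introduction}

In multitaper analysis of a stationary time series with $p$ channels, the frequency resolution required limits the number of tapers $K$. Often $K<p$, and the estimated spectral matrix $\hS$ must then be regularized before it can be inverted. The usual remedy is shrinkage towards a multiple of the identity. Since $K$ is small, guarantees which hold exactly, for the given $p$ and $K$ and for every true matrix $\bS$, are of particular value. This paper strengthens the main guarantee of that kind. We begin with the earlier work.

Ledoit and Wolf (LW) \cite{LW04} estimated the ideal, or `oracle,' amount of shrinkage from the data. For real Gaussian samples, Chen {\it et al.} \cite{Chen10} computed the conditional expectation of the LW estimator given the sample covariance matrix. This Rao-Blackwell (RB) estimator has risk no larger than that of the LW estimator. The main theorem of Walden and Schneider-Luftman \cite[Theorem~3]{WSL15} gives its closed form for complex-valued spectral matrices; see \cite{SLW16} for related work on partial coherence.

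Many other shrinkage parameters have been proposed. They include the oracle approximating (OAS) rule of \cite{Chen10}, recently extended in \cite{Lewis26}, and rules which substitute better trace estimates into the oracle formula \cite{FS11,IKS16,OR19,Tou15}. Touloumis \cite{Tou15} observed that the LW parameter is biased downwards when $p\gg K$. These rules are supported by asymptotic arguments and simulation, and they need not be uniform improvements: examples in which OAS is worse than RB appear in both \cite{Chen10} and \cite{WSL15}. The optimality theory for nonlinear shrinkage \cite{BDP26,LW12,LW22} is also asymptotic.

Exact dominance results are usually obtained by integration by parts, following Stein \cite{Stein81} and Haff \cite{Haff80}; singular Wishart matrices are treated in \cite{CW16,Konno09}. There the estimator improved upon is typically a multiple of the sample covariance matrix or of its generalized inverse. We know of no earlier shrinkage parameter which is proved to dominate the RB parameter.

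After setting up the model in Section~\ref{sec:model}, we make the following contributions.
\begin{enumerate}
\item Section~\ref{sec:conv} gives an exact risk identity for data-dependent shrinkage. It identifies the bias of the RB parameter, and shows that simply subtracting this bias can increase the risk.
\item Section~\ref{sec:main} introduces a closed-form estimator which strictly dominates the RB estimator, whether or not the RB parameter is truncated at unity.
\item In Section~\ref{sec:oracle} we prove a dimension-free oracle inequality for the new estimator, and show that the factor by which it improves on the RB estimator is unbounded.
\item Section~\ref{sec:comb} shows that any competing estimator can be matched to first order without giving up exact dominance.
\end{enumerate}

\section{Spectral Matrix Estimation}\label{sec:model}

Fix a frequency and let $\bJ=[\bJ_0,\ldots,\bJ_{K-1}]$ hold the $K$ tapered Fourier transforms of the series, where $p,K\geq2$. We use the sampling model of \cite{WSL15}:
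\begin{equation}\label{eq:model}
\bJ_0,\ldots,\bJ_{K-1}\ \text{are independent}\ {\cal N}_p^C({\bf0},\bS),\qquad \hS=\bJ\bJ^H/K,
\end{equation}
with $\bS$ positive definite. We put $\alpha=1$ for this model. The value $\alpha=2$ refers to the same model with real Gaussian vectors, in which case `Hermitian' and `unitary' mean real symmetric and orthogonal.

For Hermitian matrices let $\langle\bA,\bB\rangle=\tr\{\bA\bB\}$. The risk of an estimator $\hG$ is $R(\hG)=E\{\|\hG-\bS\|_\F^2\}$. Write
$$
\tau=\tr\{\bS\},\quad \sigma=\tr\{\bS^2\},\quad s=\|\bS\|_2,\quad \mu=\tau/p,\quad \hat\mu=\tr\{\hS\}/p,\quad \bD=\hS-\hat\mu\bI_p,
$$
so that $s$ is the largest eigenvalue of $\bS$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\lambda_1\geq\cdots\geq\lambda_K$ be the eigenvalues of $\bM=\bJ^H\bJ$, and put $t=\sum_i\lambda_i$ and $x_i=\lambda_i/t$. Then $t$ has mean $K\tau$ and variance $\alpha K\sigma$. Our estimator depends on two scale-free statistics,
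$$
z=\sum_i x_i^2=\frac{\tr\{\hS^2\}}{\tr^2\{\hS\}},\qquad w=Kx_1-1=\frac{K\|\hS\|_2}{\tr\{\hS\}}-1 .
$$
We also put $v=z-1/p$ and $y=z-1/K$. Note that $1/K\leq z\leq x_1\leq1$ and $\|\bD\|_\F^2=t^2v/K^2$.

Finally, let $\bu_1,\ldots,\bu_p$ be the unit eigenvectors of $\hS$, in decreasing order of eigenvalue. Define
$$
n_i=\lambda_i\bu_i^H\bS\bu_i\quad(1\leq i\leq K),\qquad n=\sum_i n_i=K\langle\bS,\hS\rangle,
$$
with $n_i=0$ if $i>p$. These unobservable quantities satisfy $0\leq n_i\leq s\lambda_i$.

\section{Oracle and Rao-Blackwell Shrinkage}\label{sec:conv}

\subsection{Oracle Estimator}

For a possibly random $\rho$, let $\hS_\rho=(1-\rho)\hS+\rho\hat\mu\bI_p$, and abbreviate $R(\hS_\rho)$ to $R(\rho)$. When $\rho$ is constant, separating the trace from the traceless part gives
\begin{equation}\label{eq:const}
R(\rho)=\frac{\alpha\sigma}{pK}+\rho^2\|\bS-\mu\bI_p\|_\F^2+(1-\rho)^2V,\qquad V=E\{\langle\hS-\bS,\bD\rangle\}.
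\end{equation}
The minimizer $\rho_0\in[0,1]$ is the oracle parameter of \cite[Theorem~1]{WSL15} and \cite[Theorem~1]{Chen10}. We write $R_0=R(\rho_0)$.

\subsection{Rao-Blackwell Estimator}

The LW estimator $\hS_{\rm LW}$ uses $\rho=\sum_k\|\bJ_k\bJ_k^H-\hS\|_\F^2/(K^2\|\bD\|_\F^2)$. By \cite[Theorem~3]{WSL15} for $\alpha=1$, and \cite[Theorem~2]{Chen10} for $\alpha=2$, the estimator $\hS_{\rm RB}=E\{\hS_{\rm LW}|\hS\}$ uses
\begin{equation}\label{eq:RB}
\rRB=\frac{\eta}{v},\qquad \eta=\frac{1+\alpha z}{K+\alpha}-\frac zK,
\end{equation}
and $R(\hS_{\rm RB})\leq R(\hS_{\rm LW})$. Both papers recommend $\rRB^+=\min\{\rRB,1\}$ for practical use. We call the corresponding estimator $\hS_{\rm RB}^+$.

\subsection{Bias of the Rao-Blackwell Parameter}

Define
$$
\kappa=\frac{K(K+\alpha/p)}{(K-1)(K+\alpha)},\qquad \xi=z-\kappa y,\qquad c_i=\kappa\Big(x_i-\frac1K\Big)-\frac1p .
$$
We have $K/(K+\alpha)\leq\kappa\leq K/(K-1)$, so $1/2\leq\kappa\leq2$ and $|\kappa-1|\leq2/K$. For a function $\rho$ of the eigenvalues let
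$$
T(\rho)=\alpha t\sum_{i=1}^K n_ic_i\frac{\partial\rho}{\partial\lambda_i}.
$$

\begin{lemma}\label{lem:risk}
Let $\rho$ be a Lipschitz, piecewise smooth function of $(z,w)$, or of $z$ alone if $p\leq K$. Then
\begin{equation}\label{eq:cross}
K^2E\{\rho\langle\hS-\bS,\bD\rangle\}=E\{t^2\xi\rho+T(\rho)\}.
\end{equation}
Consequently, for any bounded statistic $\rho_1$,
\begin{equation}\label{eq:diff}
K^2[R(\rho_1)-R(\rho_1+\rho)]=E\big\{t^2[2\rho(\xi-\rho_1v)-\rho^2v]+2T(\rho)\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ibp} of the Appendix with $f_i=\rho tc_i=\rho[\kappa(\lambda_i-t/K)-t/p]$. The integrand on the left of (\ref{eq:ibp}) is $\rho[t^2(\kappa y-1/p)+K\tau t/p]$. The integrand on the right is
$$
T(\rho)+\rho n\big[\alpha\kappa(1-1/K)-\alpha/p+\kappa(K-1)\big]=T(\rho)+K\rho n .
$$
Since $K^2\langle\hS-\bS,\bD\rangle=t^2v-K(n-\tau t/p)$, this gives (\ref{eq:cross}). For (\ref{eq:diff}), expand the loss of $\hS_{\rho_1+\rho}=\hS_{\rho_1}-\rho\bD$.
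\end{proof}

For constant $\rho$ the term $T(\rho)$ vanishes, so $t^2(\rho^2v-2\rho\xi)/K^2$ is unbiased for $R(\rho)-R(0)$. This estimate is minimized by $\rU=\xi/v$, which exceeds $\rRB$ by $b/v$, where $b=\xi-\eta$. Each of $\eta,\xi,b$ is affine in $z$, with endpoint values
$$
\begin{array}{c|ccc}
 &\eta&\xi&b\\ \hline
z=1/K& (K-1)/K^2&1/K&1/K^2\\[2pt]
z=1&\dfrac{\alpha(1-1/K)}{K+\alpha}&\dfrac{\alpha(1-1/p)}{K+\alpha}&\dfrac{\alpha(1-K/p)}{K(K+\alpha)}
\end{array}
$$
It follows that
\begin{equation}\label{eq:bounds}
\frac{\alpha}{4K}\leq\eta,\xi\leq\frac\alpha K,\qquad\text{and}\qquad b\geq\frac{1-K/p}{K(K+1)}\quad\text{if }p>K .
\end{equation}
In the singular case, therefore, $\rRB$ always falls short of $\rU$.

\begin{remark}\label{rem:fail}
The parameter $\rU$ does not dominate $\rRB$. Let $p=2K\to\infty$ and let $\bS$ have just two nonzero eigenvalues, $s_1=2/3$ and $s_2=1/3$. (For functions of $z$, the proof of Lemma~\ref{lem:risk} does not need $\bS$ to be invertible.) Then $z\geq1/2$, so neither parameter exceeds unity for large $K$. In probability, $x_i,c_i\to s_i$ and $n_i/K\to s_i^2$ for $i=1,2$, while $z\to5/9$ and $K^2\,{\rm d}(b/v)/{\rm d}z\to-81/25$. Also $b=O(K^{-2})$, $K|T(b/v)|\leq Ct/K$, and $\sum_is_i^3(s_i-5/9)=2/81$. Using $t\,\partial z/\partial\lambda_i=2(x_i-z)$ in (\ref{eq:diff}),
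$$
K^3[R(\rRB)-R(\rU)]=KE\{t^2b^2/v+2T(b/v)\}\longrightarrow-8\alpha/25 .
$$
The risks of the truncated rules are continuous in $\bS$. For large $K$, truncated $\rU$ is thus worse than $\rRB^+$ at some positive definite matrices too.
\end{remark}

\section{Improving on Rao-Blackwell Estimation}\label{sec:main}

The loss in Remark~\ref{rem:fail} comes from the term $T$, which is large when the correction varies quickly with a dominant eigenvalue. We therefore make the full correction only when $w$ is small, and let it decay to a constant as $w$ grows. Put $\epsilon=\max\{1-K/p,0\}$ and
$$
w_0^2=\frac{\epsilon(K-1)^3(K-\alpha)}{5\alpha K^2(K+1)^2},\qquad \psi_0=\frac{\epsilon}{K(K+1)},\qquad \nu=\frac{\alpha}{pK+\alpha}.
$$
The correction and the new shrinkage parameter are
\begin{equation}\label{eq:psi}
\psi=\frac\epsilon K\,{\rm median}\Big\{\frac1{K+1},\,\frac{w_0^2}{w^2},\,1\Big\},\qquad \rS=\min\{\rRB+\psi,1\},
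\end{equation}
and the new estimator is
\begin{equation}\label{eq:new}
\hS_\star=(1-\rS)\hS+(\rS-\nu)\hat\mu\bI_p .
\end{equation}
The term in $\nu$ is the classical rescaling of an unbiased variance estimate, applied here to the trace.

\begin{theorem}\label{th:dom}
Assume (\ref{eq:model}), with complex or real data. For all $p,K\geq2$ the estimator $\hS_\star$ is positive definite with probability one, and for every $\bS$,
\begin{equation}\label{eq:dom}
R(\hS_\star)+\Big[\frac{\psi_0^2}{5}+\frac{\nu^2}{p}\Big]\tr^2\{\bS\}\ \leq\ R(\hS_{\rm RB}^+)\ \leq\ R(\hS_{\rm RB})\ \leq\ R(\hS_{\rm LW}).
\end{equation}
For $p>K$ the change of shrinkage parameter alone gives strict dominance: $R(\rS)\leq R(\rRB^+)-\psi_0^2\tr^2\{\bS\}/5$.
\end{theorem}

\begin{proof}
Since $v\leq1-1/p\leq p/4$, (\ref{eq:bounds}) gives $\rS\geq\alpha/(pK)>\nu$. Hence $\hS_\star$ is positive definite. The last inequality in (\ref{eq:dom}) is the known one. The middle inequality follows from Lemma~\ref{lem:trunc}, which says that truncation at unity cannot increase the risk.

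Suppose $p>K$. Since $\psi\geq0$, we have $\rS=\min\{\rRB^++\psi,1\}$, so $R(\rS)\leq R(\rRB^++\psi)$ by Lemma~\ref{lem:trunc}. By (\ref{eq:bounds}), $\xi-\rRB^+v\geq b\geq\psi_0$. Put $m=\psi/\psi_0\in[1,K+1]$ and $\Gamma=\psi_0\psi(2-mv)$. Then (\ref{eq:diff}) and Lemma~\ref{lem:T} give
\begin{equation}\label{eq:step}
K^2[R(\rRB^+)-R(\rS)]\geq E\{t^2\Gamma+2T(\psi)\}\geq E\big\{t^2\big(\Gamma-\tfrac45\psi_0^2\big)\big\}.
\end{equation}
We next bound $mv$. If $m=1$, then $mv\leq1$. If $m>1$, then $mw^2\leq(K+1)w_0^2$, and so $mw\leq(K+1)w_0\leq(K-1)^2/(2K)$. Since $v\leq x_1=(1+w)/K$, in this case
$$
mv\leq\frac mK+\frac12\Big(1-\frac1K\Big)^2\leq\frac32+\frac1{2K^2}\leq\frac{13}8 .
$$
On $[1,K+1]$ the convex function $m/K+1/m$ is largest at $m=K+1$, so the same bound gives $mv+1/m\leq13/8+1/3<2$. In both cases $2-mv\geq\max\{1/m,3/8\}$, that is, $\Gamma\geq\max\{\psi_0^2,3\psi_0\psi/8\}$. Therefore $\Gamma-\frac45\psi_0^2\geq\Gamma/5$, and (\ref{eq:step}) yields
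\begin{equation}\label{eq:gain}
R(\rRB^+)-R(\rS)\geq\frac1{5K^2}E\big\{t^2\max\{\psi_0^2,3\psi_0\psi/8\}\big\}\geq\frac{\psi_0^2\tau^2}5 .
\end{equation}
For $p\leq K$ this is trivially true, because $\psi=\psi_0=0$.

It remains to account for $\nu$. The estimators $\hS_\star$ and $\hS_{\rS}$ have the same traceless part, and their traces are $(1-\nu)t/K$ and $t/K$. Put $a=\alpha/(pK)$, so that $\nu=a/(1+a)$. The variance of $t/K$ is $\alpha\sigma/K\geq a\tau^2$. Hence
$$
p[R(\rS)-R(\hS_\star)]\geq\big[a(2\nu-\nu^2)-\nu^2\big]\tau^2=a\nu\tau^2\geq\nu^2\tau^2 ,
$$
which completes the proof.
\end{proof}

\section{Comparison with the Oracle Estimator}\label{sec:oracle}

The margin in (\ref{eq:dom}) is a worst case over $\bS$. We now show that the actual gain can be much larger, and that little is left to gain from a better choice of fixed shrinkage parameter. The condition $K>\alpha$ below excludes only real data with $K=2$.

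\begin{theorem}\label{th:oracle}
Assume (\ref{eq:model}) with $K>\alpha$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item For all $p\geq2$ and every $\bS$,
\begin{equation}\label{eq:oracle}
R(\hS_\star)\leq R(\rS)\leq R_0+C\,\frac{\|\bS\|_2^2}{K}\leq(1+16C)R_0 .
\end{equation}
\item If $\tr\{\bS\}\geq CK\|\bS\|_2$, then $R(\hS_{\rm RB}^+)-R(\hS_\star)\geq\tr^2\{\bS\}/(CK^3)$.
\item If $\bS=\bI_p$ and $p>K$, then
$$
\frac{R(\hS_{\rm RB}^+)}{R_0}\geq1+\frac{(p-K)^2}{\alpha^2(K+1)^2}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
1. The first inequality was shown above. Applying (\ref{eq:diff}) with $\rho_1=0$ to both $\rS$ and $\rho_0$ gives
$$
K^2[R(\rS)-R_0]=E\big\{t^2v[(\rS-\rU)^2-(\rho_0-\rU)^2]-2T(\rS)\big\}.
$$
Let ${\cal E}=\{v\geq1/(4K)\}$. Off ${\cal E}$ we have $\rS=1\leq\rU$ by (\ref{eq:bounds}); in particular $\rS$ is Lipschitz, as Lemma~\ref{lem:risk} requires. Whenever $\rS=1\leq\rU$ the square bracket is nonpositive, since $\rho_0\leq1$. In all other cases
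$$
|\rS-\rU|\leq|\rRB+\psi-\rU|=|b-\psi v|/v .
$$
Moreover $T(\rS)=\one\{\rS<1\}[T(\rRB)+T(\psi)]$ almost surely, and the event $\{\rS<1\}\subset{\cal E}$ depends only on the eigenvalues. With $Y$ as in Lemma~\ref{lem:Y}, Lemmas~\ref{lem:Y} and~\ref{lem:rem} now give
$$
K^2[R(\rS)-R_0]\leq CE\{Y^2/K+sY\}\leq CKs^2 .
$$
For the last inequality in (\ref{eq:oracle}), (\ref{eq:cross}) and (\ref{eq:bounds}) give $V=E\{t^2\xi\}/K^2\geq\tau^2/(4K)\geq\|\bS-\mu\bI_p\|_\F^2/(4K)$. Since $\rho^2+(1-\rho)^2\geq1/2$ and $s\leq\mu+\|\bS-\mu\bI_p\|_\F$, (\ref{eq:const}) yields
$$
R_0\geq\frac{\mu^2}K+\frac{\|\bS-\mu\bI_p\|_\F^2}{8K}\geq\frac{s^2}{16K}.
$$

2. Take $C\geq2$. Then $p\geq\tau/s\geq2K$, so $\epsilon\geq1/2$ and $w_0$ is bounded below by a positive absolute constant. By Lemma~\ref{lem:Y} and Markov's inequality, if $C$ is large enough then, with probability at least $1/2$, all the ratios $\lambda_i/\tau$ are so close to one that $w\leq w_0$ and $t\geq K\tau/2$. On this event $\psi_0\psi\geq1/(6K^3)$, and the claim follows from (\ref{eq:gain}).

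3. Here $R_0=\alpha/K$ and $\langle\bS,\bD\rangle=0$, so (\ref{eq:cross}) gives $E\{t^2v\}=E\{t^2\xi\}\leq\alpha E\{t^2\}/K$. As $(1-\rRB^+)v\geq v-\eta$, we also have $E\{(1-\rRB^+)t^2v\}\geq E\{t^2b\}\geq\psi_0E\{t^2\}$. By the Cauchy-Schwarz inequality and $E\{t^2\}\geq K^2p^2$,
$$
R(\rRB^+)-R_0=\frac{E\{(1-\rRB^+)^2t^2v\}}{K^2}\geq\frac{\psi_0^2E\{t^2\}}{\alpha K}\geq\frac{(p-K)^2}{\alpha K(K+1)^2}.
$$
Division by $R_0$ gives the result.
\end{proof}

\begin{remark}
The remainder in (\ref{eq:oracle}) has the order of the variance $\alpha s^2/K$ of a single entry of $\hS$, namely the leading diagonal entry in the eigenbasis of $\bS$. The RB estimator satisfies no such bound. For $128$ uncorrelated channels of equal power and $K=8$ tapers, part~3 shows that its risk is more than $178$ times that of the oracle.
\end{remark}

\begin{remark}
By (\ref{eq:const}) and (\ref{eq:oracle}), $R(\hS_\star)\leq C\sigma$. Part~2 then shows that the percentage relative improvement in average loss (PRIAL) of $\hS_\star$ over $\hS_{\rm RB}^+$ tends to $100\%$ whenever $\tau^2/(\sigma K^3)\to\infty$. This includes every sequence of matrices with bounded condition number for which $p/K^3\to\infty$. For $p\leq K$ the gain comes only from $\nu$ and is small. In that case $\rS=\rRB^+$, and (\ref{eq:oracle}) shows that the RB parameter is already nearly as good as the oracle.
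\end{remark}

\section{Combination with Other Estimators}\label{sec:comb}

When $p$ and $K$ are both large, nonlinear shrinkage can beat the linear oracle. The uniform margin in (\ref{eq:dom}) lets us use such a method and still dominate the RB estimator. We choose between the two on held-out tapers, a standard device (see, e.g., \cite{Boileau21}), and the margin pays for the rare wrong choices.

Let $L=\lceil K^{1/2}\rceil$ and $\delta=K^{-1/5}$. Let $\hG$ be any Hermitian estimator computed from $\bJ_0,\ldots,\bJ_{K-L-1}$, and let $\hS'$ be the average of $\bJ_k\bJ_k^H$ over the remaining $L$ tapers. The statistic
$$
\hat\sigma=\frac1{K(K-1)}\sum_{k\neq l}|\bJ_k^H\bJ_l|^2
$$
is unbiased for $\sigma$. Let $\Pi$ denote projection onto the ball $\{\bX:\|\bX\|_\F^2\leq2\hat\sigma\}$, and put
$$
\hat\ell_G=\|\Pi\hG\|_\F^2-2\langle\hS',\Pi\hG\rangle,\qquad
\hat\ell_\star=\|\hS_\star\|_\F^2-2(1-\rS)\hat\sigma-2(\rS-\nu)p\hat\mu^2 .
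$$
Define $\tS=\Pi\hG$ if $\hat\ell_G\leq\hat\ell_\star-\delta\hat\sigma$, and $\tS=\Pi\hS_\star$ otherwise.

\begin{theorem}\label{th:comb}
Assume (\ref{eq:model}). There is an absolute constant $K_0$ such that, for all $K\geq K_0$, $p\geq2$, $\hG$ and $\bS$,
$$
R(\tS)<R(\hS_{\rm RB}^+)\qquad\text{and}\qquad R(\tS)\leq R(\hG)+3K^{-1/5}\tr\{\bS^2\}.
$$
\end{theorem}

\begin{proof}
We use the following consequence of hypercontractivity \cite[Chapter~5]{Janson97}. If $W$ is a polynomial of degree at most four in jointly Gaussian variables, then $E\{|W|^{2j}\}\leq C_j(E\{|W|^2\})^j$, where $C_j$ depends only on $j$.

Let $\bX=\hG/\|\hG\|_\F$, with $\bX={\bf0}$ if $\hG={\bf0}$, and consider
$$
\hat\sigma-\sigma,\qquad\langle\bS,\hS\rangle-\sigma,\qquad\hat\mu(p\hat\mu-\tau),\qquad\sigma^{1/2}\langle\hS'-\bS,\bX\rangle .
$$
Each is such a polynomial, the last conditionally on $\hG$, and each has second moment at most $C\sigma^2/L$. For the first, the variance of a U-statistic of order two is at most $2/K$ times that of its kernel, and $E\{|\bJ_0^H\bJ_1|^4\}\leq C\sigma^2$. For the second and fourth, ${\rm var}\{\bJ_0^H\bB\bJ_0\}=\alpha\tr\{(\bB\bS)^2\}\leq\alpha\sigma\|\bB\|_\F^2$. For the third, use the Cauchy-Schwarz inequality with $E\{\hat\mu^4\}\leq C\sigma^2$ and $E\{(p\hat\mu-\tau)^4\}\leq C\sigma^2/K^2$.

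Let ${\cal A}$ be the event that all four variables are at most $\delta\sigma/20$ in absolute value. Taking $j=120$, its complement has probability at most $C(\delta^2L)^{-120}\leq CK^{-12}$.

On ${\cal A}$ the ball contains $\bS$, so $\Pi$ cannot increase the loss, and $\|\Pi\hG\|_\F\leq2\sigma^{1/2}$. The quantities $\hat\ell_G+\sigma$ and $\hat\ell_\star+\sigma$ then differ from the losses of $\Pi\hG$ and $\hS_\star$ by at most $4\delta\sigma/20$ and $6\delta\sigma/20$ respectively. The sum of these errors is at most $\delta\sigma/2\leq\delta\hat\sigma$. Whichever choice is made, on ${\cal A}$ we therefore have
$$
\|\tS-\bS\|_\F^2\leq\min\big\{\|\hS_\star-\bS\|_\F^2,\ \|\hG-\bS\|_\F^2+2\delta\sigma\big\}.
$$
The loss of $\tS$ never exceeds $4\hat\sigma+2\sigma$, so by the Cauchy-Schwarz inequality the complement of ${\cal A}$ contributes at most $C\sigma K^{-6}$ to the risk. The margin in (\ref{eq:dom}) is at least $\sigma/(CK^5)$: use $\tau^2\geq\sigma$, with the term in $\psi_0$ if $p\geq2K$ and the term in $\nu$ otherwise. Both claims follow for large $K$.
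\end{proof}

\begin{remark}
In the usual asymptotic setting for nonlinear shrinkage, the eigenvalues of $\bS$ are bounded and the loss is divided by $p$. The excess risk of $\tS$ over $\hG$ then tends to zero, and $\hG$ uses all but a vanishing fraction of the data. The proof gives a very large $K_0$, so Theorem~\ref{th:comb} is of theoretical interest; the estimator intended for use is (\ref{eq:new}).
\end{remark}

\section{Concluding Discussion}

Conditioning on $\hS$ removes unnecessary variability from the LW estimator but leaves its bias unchanged, and for $p\gg K$ this bias can account for nearly all of the risk. The correction (\ref{eq:psi}) costs one eigenvalue computation at each frequency. With it, the risk is below that of the RB estimator for every spectral matrix and within a constant factor of the oracle risk in every dimension.

Since $\hS_\star$ is positive definite, its inverse estimates the precision matrix. Our theorems concern the Frobenius risk for $\bS$, however, and make no claim about the risk of that inverse. We have also not tried to optimize the constant in Theorem~\ref{th:oracle}.

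\appendix
Conditioning on $\lambda$ means conditioning on all the eigenvalues, and we write $\bar n_i=E\{n_i|\lambda\}$ and $\bar n=\sum_i\bar n_i$.

\subsection{Ordering of the conditional variances}

\begin{lemma}\label{lem:order}
The numbers $d_i=E\{\bu_i^H\bS\bu_i|\lambda\}$ satisfy $d_1\geq\cdots\geq d_p$. Here the basis of the null space of $\hS$ is chosen uniformly at random.
\end{lemma}
\begin{proof}
Write $\bJ\bJ^H=\bU\bL\bU^H$. If $\bS=\bI_p$, then $\bU$ may be taken Haar distributed and independent of $\bL$. For general $\bS$, the Gaussian likelihood ratio shows that the conditional density of $\bU$ with respect to Haar measure is proportional to
\begin{equation}\label{eq:HC}
\exp\tr\{\bA\bU\bL\bU^H\},\qquad\bA=-\bS^{-1}/\alpha .
\end{equation}
This density defines $d_i(\bL)$ for every real diagonal $\bL$ with nonincreasing entries, continuously in $\bL$ and $\bS$. We may therefore assume that $\bS$ has distinct eigenvalues.

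Let $\bH(\theta)$, $0\leq\theta\leq1$, be Brownian motion on the Hermitian matrices started at $\bA$, scaled so that $\bH(1)$ has density proportional to $\exp(-\|\bH-\bA\|_\F^2/2)$. Given that $\bH(1)$ has eigenvalue matrix $\bL$, its eigenvectors have the density (\ref{eq:HC}). Let $l_1(\theta)\geq\cdots\geq l_p(\theta)$ be the eigenvalues of $\bH(\theta)$. Let $g_i(\theta)$ be the conditional mean of $\bu^H\bS\bu$ at its $i$th unit eigenvector $\bu$, given the eigenvalue paths.

We use the eigenvector moment flow of Bourgade and Yau \cite[Theorems~2.3 and~3.1]{BY17} with one particle, summed over the spectral decomposition of $\bS$. In both the real and complex cases the eigenvalues almost surely never collide, and
$$
g_i'=\sum_{j\neq i}q_{ij}(g_j-g_i),\qquad q_{ij}=\frac{\gamma}{(l_i-l_j)^2},
$$
where $\gamma>0$ is a normalizing constant. The gaps $\Delta_i=g_i-g_{i+1}$ then solve a linear system with continuous coefficients. In the equation for $\Delta_i'$, the coefficient of $\Delta_k$ is
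$$
\sum_{j\leq k}(q_{ij}-q_{i+1,j})\quad\text{if }k<i,\qquad\qquad\sum_{j>k}(q_{i+1,j}-q_{ij})\quad\text{if }k>i .
$$
Both sums are nonnegative because the $l_j$ are ordered. A linear system with nonnegative off-diagonal coefficients preserves nonnegativity. Since $\bA$ is an increasing function of $\bS$, the $g_i(0)$ are the eigenvalues of $\bS$ in decreasing order. Hence $\Delta_i(1)\geq0$.

Taking expectations given the final eigenvalues, $d_i(\bL)\geq d_{i+1}(\bL)$ for almost every ordered $\bL$. Continuity extends this to all ordered $\bL$.
\end{proof}

The next lemma is the familiar positive-part argument of shrinkage theory.

\begin{lemma}\label{lem:trunc}
If $\rho$ is a function of the eigenvalues, then $R(\min\{\rho,1\})\leq R(\rho)$.
\end{lemma}
\begin{proof}
The loss of $\hS_\rho$ is $\|\hat\mu\bI_p-\bS\|_\F^2+(\rho-1)^2\|\bD\|_\F^2+2(\rho-1)\langle\bS,\bD\rangle$. Put $\lambda_i=0$ for $i>K$. Lemma~\ref{lem:order} and Chebyshev's sum inequality give
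$$
KE\{\langle\bS,\bD\rangle|\lambda\}=\sum_{i=1}^pd_i(\lambda_i-t/p)\geq0 .
$$
Thus the conditional risk at any $\rho>1$ is at least that at $\rho=1$.
\end{proof}

For $p>K$ we have $\bar n_i=\lambda_id_i$, which is nonincreasing in $i$, and $\bar n\leq td_1$. Hence
\begin{equation}\label{eq:order}
\sum_i\bar n_i(x_i-1/K)\geq0,\qquad\bar n_1\geq x_1\bar n\geq\bar n/K .
\end{equation}

\subsection{Integration by parts}

The following identity, of Stein-Haff type \cite{Stein81,Haff80}, is for the $K\times K$ matrix $\bM$. It involves $\bS$ and not $\bS^{-1}$.

\begin{lemma}\label{lem:ibp}
Let $\bF(\bM)$ have the eigenvectors of $\bM$ and real eigenvalues $f_i(\lambda_1,\ldots,\lambda_K)$. Suppose that $\bF$ is locally Lipschitz on the nonnegative definite matrices, has derivative of at most polynomial growth, and is almost surely smooth near $\bJ^H\bJ$. Then
\begin{equation}\label{eq:ibp}
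E\Big\{\sum_if_i(\lambda_i-\tau)\Big\}=E\Big\{\alpha\sum_in_i\frac{\partial f_i}{\partial\lambda_i}+\sum_{i<j}(n_i+n_j)\frac{f_i-f_j}{\lambda_i-\lambda_j}\Big\},
\end{equation}
where pairs with $\lambda_i=\lambda_j=0$ contribute zero.
\end{lemma}
\begin{proof}
Let $s_1,\ldots,s_p$ be the eigenvalues of $\bS$. There are independent standard Gaussian $K$-vectors $\ba_l$ such that
$$
\bM=\sum_ls_l\ba_l\ba_l^H,\qquad\bN=\bJ^H\bS\bJ=\sum_ls_l^2\ba_l\ba_l^H .
$$
In an eigenbasis of $\bM$, the diagonal entries of $\bN$ are the $n_i$.

For fixed Hermitian $\bB$ we have $\langle\bB,\bM-\tau\bI_K\rangle=\sum_ls_l(\ba_l^H\bB\ba_l-\tr\{\bB\})$. The real coordinates of $\ba_l$ have variance $\alpha/2$. Gaussian integration by parts along the vector fields $\bB\ba_l$ therefore gives
$$
E\{\langle\bB,\bM-\tau\bI_K\rangle\langle\bB,\bF\rangle\}=\frac\alpha2E\{\langle\bB,{\rm d}\bF[\bB\bN+\bN\bB]\rangle\},
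$$
where ${\rm d}\bF$ is the derivative of $\bF$ at $\bM$. Now sum over an orthonormal basis of the Hermitian matrices. The left side becomes the left side of (\ref{eq:ibp}). On the right we obtain the trace of the linear map $\bB\mapsto{\rm d}\bF[\bB\bN+\bN\bB]$, which may be computed in coordinates that diagonalize $\bM$.

In these coordinates ${\rm d}\bF[\bX]$ has diagonal entries $\sum_j(\partial f_i/\partial\lambda_j)X_{jj}$ and off-diagonal entries $X_{ij}(f_i-f_j)/(\lambda_i-\lambda_j)$. The $i$th diagonal basis matrix contributes $2n_i\,\partial f_i/\partial\lambda_i$ to the trace. For each $i<j$ there are $2/\alpha$ off-diagonal basis matrices, each contributing $(n_i+n_j)(f_i-f_j)/(\lambda_i-\lambda_j)$. Basis matrices supported on the null space of $\bM$ have $\bB\bN={\bf0}$ and contribute nothing.
\end{proof}

\subsection{Results required for the proof of Theorem~\ref{th:dom}}

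Here $p>K$, so the $\lambda_i$ are almost surely distinct. With $\delta_{i1}$ the Kronecker delta,
\begin{equation}\label{eq:dw}
t\,\partial w/\partial\lambda_i=K(\delta_{i1}-x_1).
\end{equation}

\begin{lemma}\label{lem:top}
If $p>K>\alpha$, then
$$
E\Big\{\frac{n_1}{w^2}\,\one\{w>w_0\}\Big\}\leq\frac{E\{t^2\}}{(K-1)^2(K-\alpha)} .
$$
\end{lemma}
\begin{proof}
Let $h=1/\max\{w,w_0\}$, so that $hw\leq1$ and $h'\geq-h/w$. Apply Lemma~\ref{lem:ibp} with
$$
f_i=th\,(\pi_i-1/K),\qquad\pi_i={\rm e}^{\beta\lambda_i}\Big/\sum_j{\rm e}^{\beta\lambda_j},\qquad\beta>0 .
$$
The derivatives $\partial\pi_i/\partial\lambda_i$ and the divided differences of the $\pi_i$ are nonnegative. Discard the former and let $\beta\to\infty$, using Fatou's lemma for the latter and dominated convergence for the other terms. By (\ref{eq:dw}),
\begin{equation}\label{eq:top}
\frac{E\{t^2hw\}}K\geq E\Big\{th\sum_{j>1}\frac{n_1+n_j}{\lambda_1-\lambda_j}+\alpha h\Big(n_1-\frac nK\Big)+\alpha h'Q\Big\},
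\end{equation}
where $Q=(K-1)(1-x_1)n_1+x_1(n-n_1)\geq0$.

Put $P=(K-1)^2n_1+(n-n_1)$. Substituting $x_1=(1+w)/K$ gives $Q=P/K-w(n_1-n/K)$. The gaps $\lambda_1-\lambda_j$, $j>1$, sum to $tw$. Hence each reciprocal gap is at least $1/(tw)$, and the sum of the reciprocal gaps is at least $(K-1)^2/(tw)$. The first term on the right of (\ref{eq:top}) is thus at least $hP/w$, and the whole integrand is at least
$$
\frac hw\Big(1-\frac\alpha K\Big)P+2\alpha h\Big(n_1-\frac nK\Big).
$$
The last term has nonnegative conditional mean by (\ref{eq:order}). Since $hw\leq1$ and $P\geq(K-1)^2n_1$, we obtain $E\{t^2\}\geq(K-\alpha)(K-1)^2E\{n_1h/w\}$. Finally, $h=1/w$ when $w>w_0$.
\end{proof}

\begin{lemma}\label{lem:T}
If $p>K$, then
\begin{equation}\label{eq:Tpsi}
-E\{T(\psi)|\lambda\}\leq\frac{2\alpha\kappa\epsilon}K\,\frac{w_0^2}{w^2}\,\bar n_1\one\{w>w_0\},
\end{equation}
and $2E\{T(\psi)\}\geq-\frac45\psi_0^2E\{t^2\}$.
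\end{lemma}
\begin{proof}
By (\ref{eq:dw}) and the definition of $c_i$,
$$
E\{T(\psi)|\lambda\}=\alpha K\psi'(w)\Big[\frac{\kappa w\bar n_1}K-\kappa x_1\sum_i\bar n_i\Big(x_i-\frac1K\Big)-\frac{\bar n_1-x_1\bar n}p\Big].
$$
By (\ref{eq:order}) the square bracket is at most its first term. Also
$$
0\leq-w\psi'(w)\leq\frac{2\epsilon w_0^2}{Kw^2}\,\one\{w>w_0\},
$$
which gives (\ref{eq:Tpsi}). If $K=\alpha$, then $\psi$ is constant and $T(\psi)=0$. Otherwise Lemma~\ref{lem:top}, the definition of $w_0$ and $\kappa\leq K/(K-1)$ give
$$
-2E\{T(\psi)\}\leq\frac{4\alpha\kappa\epsilon w_0^2\,E\{t^2\}}{K(K-1)^2(K-\alpha)}\leq\frac45\psi_0^2E\{t^2\}.\qedhere
$$
\end{proof}

\subsection{Results required for the proof of Theorem~\ref{th:oracle}}

Here $K>\alpha$ and $p\geq2$ is arbitrary.

\begin{lemma}\label{lem:Y}
Let $Z=\max_{i\leq K}|\lambda_i^{1/2}-\tau^{1/2}|$ and $Y=t/p+Z^2$. Then $E\{Z^4\}\leq E\{Y^2\}\leq CK^2s^2$, and
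\begin{equation}\label{eq:Y}
ty\leq16Z^2,\qquad\lambda_1\leq2t/K+8Z^2,\qquad(t/K)\one\{w>w_0\}\leq CY .
\end{equation}
\end{lemma}
\begin{proof}
We use the standard net argument \cite[Chapters~2 and~4]{Ver18}. For a fixed unit vector $\ba$, we have $\ba^H\bM\ba-\tau=\sum_ls_l(|\ba_l^H\ba|^2-1)$. By Bernstein's inequality and $\sigma\leq\tau s$, this is at most $C[(\tau s\theta)^{1/2}+s\theta]$ in absolute value with probability at least $1-2{\rm e}^{-\theta}$. The unit sphere has a $1/4$-net of at most $9^{2K}$ points, so
$$
\max_i|\lambda_i-\tau|\leq C[(\tau s\theta)^{1/2}+s\theta]
$$
with probability at least $1-2\cdot9^{2K}{\rm e}^{-\theta}$. On this event $Z^2\leq Cs\theta$, because $|\lambda_i^{1/2}-\tau^{1/2}|^2\leq\min\{|\lambda_i-\tau|^2/\tau,|\lambda_i-\tau|\}$. Integrating the tail gives $E\{Z^4\}\leq CK^2s^2$. Also $E\{t^2\}\leq2K^2\tau^2\leq2K^2p^2s^2$, which proves the bound on $E\{Y^2\}$.

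The mean $\bar\lambda=t/K$ lies between $\lambda_K$ and $\lambda_1$, so $|\lambda_i^{1/2}-\bar\lambda^{1/2}|\leq2Z$. This gives the bound on $\lambda_1$, and also
$$
t^2y=\sum_i(\lambda_i-\bar\lambda)^2\leq8Z^2\sum_i(\lambda_i+\bar\lambda)=16tZ^2 .
$$
The last bound in (\ref{eq:Y}) is immediate if $p<2K$. If $p\geq2K$, then $w_0\geq1/C$, and $w>w_0$ implies $\bar\lambda^{1/2}[(1+w_0)^{1/2}-1]\leq2Z$.
\end{proof}

\begin{lemma}\label{lem:rem}
On the event ${\cal E}=\{v\geq1/(4K)\}$,
$$
t^2(b-\psi v)^2/v\leq CY^2/K,\qquad|T(\rRB)|\leq CsY,\qquad-E\{T(\psi)|\lambda\}\leq CsY .
$$
\end{lemma}
\begin{proof}
By (\ref{eq:bounds}), the affine functions $b$ and $\eta$ have slopes at most $C/K$ in absolute value. Since $b=1/K^2$ at $y=0$, and $\psi\leq1/K$,
$$
|b-\psi v|\leq Cy/K+\big|1/K^2-\psi(1/K-1/p)\big| .
$$
The last term never exceeds $1/K^2$. It is at most $2/(pK)$ if $p\leq K$, and also if $p>K$ and $w\leq w_0$, when it equals $(1-\epsilon^2)/K^2$. Hence $t|b-\psi v|\leq CY/K$ by (\ref{eq:Y}), which gives the first claim.

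For the second, $|{\rm d}\rRB/{\rm d}z|\leq C/(Kv^2)$, $t\,\partial z/\partial\lambda_i=2(x_i-z)$ and $n_i\leq stx_i$. Under the weights $x_i$, the values $x_i$ have mean $z$. As $c_i/\kappa$ differs from $x_i$ by a constant, $\sum_ix_i(x_i-z)^2\leq\kappa^{-2}\sum_ix_ic_i^2$. The Cauchy-Schwarz inequality then gives, on ${\cal E}$,
$$
|T(\rRB)|\leq\frac{Cs}{Kv^2}\,t\sum_ix_ic_i^2\leq\frac{Cs}v\,t\sum_ix_ic_i^2 .
$$
It suffices to show that $t\sum_ix_ic_i^2\leq CvY$. There are two cases.
\begin{itemize}
\item $p>K$. Here $y\leq v$ and $1/K\leq4v$, so (\ref{eq:Y}) gives
$$
t\sum_ix_ic_i^2\leq C(\lambda_1y+t/p^2)\leq C\big[ty/K+Z^2y+t/(pK)\big]\leq CvY .
$$
\item $p\leq K$. Here $|c_i|\leq2|x_i-1/p|+3/K$, $x_i=0$ for $i>p$, and $\sum_{i\leq p}(x_i-1/p)^2=v$. Since $t/K\leq Y$ and $\lambda_1\leq CY$,
$$
t\sum_ix_ic_i^2\leq C(\lambda_1v+t/K^2)\leq CvY .
$$
\end{itemize}

The third claim is trivial if $p\leq K$, since $\psi=0$. Otherwise (\ref{eq:Tpsi}) and (\ref{eq:Y}) give $-E\{T(\psi)|\lambda\}\leq Cs\lambda_1\one\{w>w_0\}\leq CsY$.
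\end{proof}

\end{document}
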